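\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\fin}{~\rule{7pt}{7pt}}

\title{The worst case of the mechanical algorithm \\
for the transportation problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many cycles H\'enon's mechanical algorithm can take on
a transportation problem. For an $n \times n$ problem the maximum is
exactly $3 \times 2^{n-1} - 2$, as H\'enon conjectured; his general
upper bound was of order $4^n/\sqrt n$. Exact values are also found
for $n \times (n+1)$ problems and for problems with at most three
rows. With a fixed number $m$ of rows the maximum grows as
$n^{\lceil m/2 \rceil}$, and with four rows it is asymptotic to $n^2$.
\end{abstract}

\tableofcontents

\section{Introduction}

We study here the termination of the algorithm which H\'enon
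\cite{Hen} derived from a mechanical model of the transportation
problem. It is a form of the parametric network simplex method
\cite{AMO}.

Let $Z(m,n)$ be the largest number of cycles (pivots) which the
algorithm can take to reach equilibrium on an $m \times n$ problem.
H\'enon proved that
\begin{equation}
Z(m,n) \le \binom{m+n}{m} - 1.  \label{old}
\end{equation}
He computed better bounds for $m, n \le 10$, and he described a
square example with $3 \times 2^{n-1} - 2$ cycles, omitting the
proof. He suggested that this is the worst case for every $n$.

We prove this conjecture. More generally, we replace (\ref{old}) by
a bound which is roughly its square root, and we construct problems
which show that
\begin{align*}
Z(n,n) &= 3 \times 2^{n-1} - 2, &
Z(3,n) &= 2n + \lfloor (n+1)^2/4 \rfloor, \\
Z(n,n+1) &= 2^{n+1} - 2, &
Z(4,n) &= n^2 - \Theta(n^{3/2}).
\end{align*}
For every fixed $m$ the true order of $Z(m,n)$ turns out to be
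$n^{\lceil m/2 \rceil}$, where (\ref{old}) gives $n^m$.

Sections~\ref{s:problem} and \ref{s:algorithm} recall the problem and
the algorithm, and Section~\ref{s:upper} proves the upper bound. In
Section~\ref{s:curve} we relate cycles to the cost of partial
transport. Two examples are worked out in Section~\ref{s:examples}
and combined into lower bounds in Section~\ref{s:lower}. The case of
four rows needs another construction, given in Section~\ref{s:four}.
Section~\ref{s:comparison} compares the bounds with H\'enon's
computed values. Earlier work, and the ideas borrowed from it, are
discussed in Section~\ref{s:comments}.

\section{The problem}
\label{s:problem}

The data are $m$ {\em rows} with weights $a_i \ge 0$, $n$
{\em columns} with weights $b_j \ge 0$, and real costs $d_{ij}$. The
two families of weights have the same total $T$. A {\em plan of mass
$t$} is a matrix $f_{ij} \ge 0$ such that
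\[
\sum_j f_{ij} \le a_i, \qquad \sum_i f_{ij} \le b_j, \qquad
\sum_{i,j} f_{ij} = t.
\]
We say that row $i$ {\em holds} the amount $f_{ij}$ of column $j$.
The least cost $\sum d_{ij} f_{ij}$ of a plan of mass $t$ is called
$\varphi(t)$, and a plan which achieves it is {\em optimal}. The
transportation problem is the case $t = T$. The {\em cost curve}
$\varphi$ is convex and piecewise linear on $[0,T]$. Its maximal
intervals of linearity will be called {\em pieces}.

Notes: (i) H\'enon maximizes $\sum c_{ij} f_{ij}$; our costs are
$d_{ij} = c_{\rm sup} - c_{ij}$. A constant added to all costs is
immaterial, so they may be taken positive when the algorithm is run.

(ii) We {\em complete} a plan with an extra row $P$, which holds what
remains of each column, and an extra column $Q$, which receives what
remains of each row. These two {\em stops} have weight $T - t$. There
is no entry $(P,Q)$.

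(iii) The stops normally have zero costs. In examples we may give
them other costs $d_{iQ}$, $d_{Pj}$. Up to a constant added to
$\varphi$, this is the ordinary problem with costs
$d_{ij} - d_{iQ} - d_{Pj}$.

(iv) Adding a column of weight zero leaves $\varphi$ unchanged.

\section{The algorithm}
\label{s:algorithm}

We restate the algorithm of \cite[Section~6]{Hen}. It maintains two
trees, which together contain all rows and columns: the {\em moving
tree}, rooted at $Q$, and the {\em fixed tree}, rooted at $P$. Each
edge carries a {\em force}. The rows and $P$ have depths $y_i$; the
columns and $Q$ have depths $z_j$. The {\em gap} between $i$ and $j$
is $d_{ij} - y_i + z_j$.

At the start all depths are zero, $Q$ is joined to each row $i$ with
force $a_i$, and $P$ is joined to each column $j$ with force $b_j$.
A {\em cycle} has four steps.

\begin{description}
\item[Descent.] Increase all depths in the moving tree by the
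smallest gap between a moving row and a fixed column.
\item[Contact.] Join one pair which realized this minimum by an edge
of force zero.
\item[Readjustment.] Number the edges of the path from $Q$ to $P$,
starting from~1; the new edge is even. Let $\lambda$ be the least
force on an odd edge. Subtract $\lambda$ on the odd edges and add it
on the even edges.
\item[Breaking.] Delete one odd edge of the path whose force is zero.
\end{description}
The run ends when one tree is reduced to its root.

These steps preserve three properties: the forces form a completed
plan; all gaps are non-negative; and the gap is zero on every edge.
The mass of the plan grows by $\lambda$ in each cycle, from $0$ at the
start to $T$ at the end.

Ties may be broken in any way, and $Z(m,n)$ is the maximum over all
data and all such choices. Only the relative motion of the trees
matters, so $Z(m,n) = Z(n,m)$. The variant in which rows are dropped
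one by one \cite[Section~7.1]{Hen} amounts to adding $iM$ to the
costs of row $i$, with $M$ very large.

\section{Upper bound}
\label{s:upper}

The {\em signature} of a rooted tree is the sequence
$g_1, g_2, \dots$, where $g_l$ is the number of nodes at distance $l$
from the root. The following lemma is H\'enon's
\cite[Appendix~A.1]{Hen}; we include its short proof.

\begin{lemma}
\label{l:signature}
In one run, no two cycles start with the same signature of the moving
tree, and no two start with the same signature of the fixed tree.
\end{lemma}
Proof: in a cycle, the tree which contains the breaking edge loses a
branch, and the other tree receives it through the contact edge. The
breaking edge is odd whether counted from $Q$ or from $P$, so the lost
branch has its head at an odd level. The contact edge is even from
both ends, so the received branch has its head at an even level. In
each tree, the first $g_l$ which changes therefore either decreases,
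with $l$ odd, or increases, with $l$ even. Thus
$(-g_1, g_2, -g_3, \dots)$ increases strictly in lexicographic order,
for both trees.\fin

The two trees cannot both be large. We can therefore identify each
cycle by the tree which has fewer signatures available. Define
\begin{equation}
U(m,n) = \sum_{p=1}^{m} \sum_{q=0}^{n-1} \min \left\{
\binom{p+q-1}{p-1}, \binom{m+n-p-q-1}{m-p} \right\}.  \label{U}
\end{equation}

\begin{theorem}
\label{th:upper}
For all $m, n \ge 1$ we have $Z(m,n) \le U(m,n)$. Moreover
\begin{align}
U(m,n) &\le 2^{\lfloor (m+n)/2 \rfloor}
  + 2^{\lceil (m+n)/2 \rceil - 1} - 2,  \label{U1} \\
U(m,n) &\le \binom{n + \lceil m/2 \rceil}{n}
  + \binom{n + \lfloor m/2 \rfloor}{n} - 2,  \label{U2} \\
U(m,n) &\le mn \binom{m+n-2}{m-1}^{1/2}.  \label{U3}
\end{align}
\end{theorem}
Proof: (i) At the start of a cycle the moving tree has $p \ge 1$ rows
and $q \le n-1$ columns. Encode a signature as a word made of $g_1$
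ones, then $g_2$ zeros, then $g_3$ ones, and so on. Both words begin
with a one. The word of the moving tree has $p$ ones and $q$ zeros;
that of the fixed tree has $n-q$ ones and $m-p$ zeros. The numbers of
such words are the two binomial coefficients in (\ref{U}). By
Lemma~\ref{l:signature}, each of them bounds the number of cycles which
start with the given $p$ and $q$. Hence $Z \le U$.

(ii) Take the first coefficient when $p + q \le (m+n)/2$, and the
second otherwise. We then count moving words of length at most
$\lfloor (m+n)/2 \rfloor$ and fixed words of length at most
$\lceil (m+n)/2 \rceil - 1$. There are $2^l - 1$ words of length at
most $l$ which begin with a one. This gives (\ref{U1}).

(iii) Take the first coefficient when $p \le k = \lceil m/2 \rceil$.
These terms add up to
\[
\sum_{p=1}^{k} \binom{n+p-1}{p} = \binom{n+k}{n} - 1.
\]
For $p > k$ take the second coefficient. The substitution
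$p \to m+1-p$, $q \to n-1-q$ gives the same sum with $m-k$ in place
of $k$, and (\ref{U2}) follows.

(iv) By Vandermonde's identity, the product of the two coefficients
is at most $\binom{m+n-2}{m-1}$. This gives (\ref{U3}).\fin

\section{Cycles and the cost curve}
\label{s:curve}

Our lower bounds will be read from the cost curve, so that they hold
however ties are broken.

A {\em position} is a vector of depths $y_i$ for the rows and $P$.
The {\em reach} of $i$ on a column $j$, possibly $Q$, is
$y_i - d_{ij}$. Let $z_j$ be the largest reach on $j$; we say that $i$
{\em touches} $j$ if its reach equals $z_j$. A position
{\em supports} a plan if, in the completed plan, $f_{ij} > 0$ only
when $i$ touches $j$. The next lemma is the usual complementary
slackness argument.

\begin{lemma}
\label{l:support}
The plans supported by a given position are optimal, and their cost
is an affine function of their mass, with slope $z_Q - y_P$. If the
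touching pairs form a tree, each of these plans is the only optimal
plan of its mass.
\end{lemma}
Proof: any completed plan of mass $t$ has cost
\[
\sum_{i,j} (d_{ij} - y_i + z_j) f_{ij}
+ \sum_{i=1}^m a_i y_i - \sum_{j=1}^n b_j z_j + (T-t)(y_P - z_Q),
\]
where the first sum includes the stops. That sum is non-negative, and
it vanishes exactly for supported plans. On a tree, the entries are
determined by the row and column sums.\fin

During a readjustment the depths are constant and they support the
current plan. Each cycle thus covers an interval of $t$ on which
$\varphi$ is linear. Therefore {\em every run has at least as many
cycles as $\varphi$ has pieces}.

Call a problem {\em ordered} if all $a_i$ are positive and if, for
each $t$, some optimal plan uses a row only when all earlier rows are
exhausted. Let $L(m,n)$ be the largest number of pieces of an ordered
$m \times n$ problem. Then
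\begin{equation}
L(m,n) \le Z(m,n).  \label{LZ}
\end{equation}
By Note (iv), $L$ is non-decreasing in $n$. Strictly increasing costs
give $L(1,n) \ge n$ and $L(m,1) \ge m$.

In an ordered problem, adding $iM$ to the costs of row $i$ adds a
convex function to $\varphi$, because the plans just described also
minimize the added cost. No breakpoint is lost. Thus $L(m,n)$ is also
a lower bound when rows are dropped one by one.

\section{Examples}
\label{s:examples}

We exhibit two ordered problems with the following properties. Row 1
has weight 2, and a distinguished column $X$ has weight 1. The optimal
plan is unique for every $t$, and its entry
\[
x(t) = f_{1X}
\]
equals $\min(t,1)$ for $t \le 2$. A piece on which $x$ passes linearly
from 0 to 1, or from 1 to 0, will be called a {\em sweep}. In this
Section $y_P = 0$.

\subsection{Two rows}
\label{s:two}

Take $a = (2,2)$, $b = (1,3)$ and
$d = \left( \begin{smallmatrix} 0 & 1 \\ 1 & 3 \end{smallmatrix} \right)$,
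the first column being $X$. Interpolate linearly between the plans
\[
\begin{pmatrix} 0&0\\0&0 \end{pmatrix}, \quad
\begin{pmatrix} 1&0\\0&0 \end{pmatrix}, \quad
\begin{pmatrix} 1&1\\0&0 \end{pmatrix}, \quad
\begin{pmatrix} 0&2\\1&0 \end{pmatrix}, \quad
\begin{pmatrix} 0&2\\1&1 \end{pmatrix}.
\]
The four segments are supported by $(y_1,y_2) = (0,0)$, $(1,1)$,
$(1,2)$, $(1,3)$ respectively, and in each case the touching pairs
form a tree. The slopes are $0, 1, 2, 3$. There are 4 pieces, of which
2 are sweeps.

\subsection{Three rows}
\label{s:three}

With a third row, column $X$ can be passed back and forth between
rows 1 and 2 as often as we like, at the price of one column for each
passage.

Let $K \ge 1$. The columns are $X, 1, \dots, K$, and $Q$ is counted as
column 0. The weights are
\[
a = (2,\, 2,\, 4K-2), \qquad b_X = 1, \qquad
b_1 = \dots = b_{K-1} = 4, \qquad b_K = 5.
\]
Put $(r_j, s_j) = (1,2)$ for odd $j$ and $(2,1)$ for even $j$. The
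costs of $P$ are zero, and the others are
\begin{gather*}
d_{r_j j} = 2j, \qquad d_{s_j j} = 2j+1, \qquad d_{3j} = 4j
\qquad (0 \le j \le K), \\
d_{1X} = d_{2X} = 0, \qquad d_{3X} = 2K - \tfrac32 .
\end{gather*}

We describe $4K+2$ moves, each of which increases the mass linearly
by one unit. In the first move, row 1 takes $X$ from $P$. This is
supported by $(y_1,y_2,y_3) = (0,-1,-1)$: all three rows touch $Q$,
row 1 touches $X$, and $P$ touches $X, 1, \dots, K$. These pairs form
a tree and the slope is $-1$.

Then come rounds $j = 1, \dots, K$. Write $r = r_j$, $s = s_j$. At the
start of round $j$, row $r$ holds $X$ and one unit of column $j-1$,
and row $s$ holds two units of column $j-1$. Row 3 holds the rest of
columns $0, \dots, j-1$, and $P$ holds columns $j, \dots, K$. The moves
are:
\begin{description}
\item[a.] Row $r$ shifts one unit from $j-1$ to $j$.
\item[b.] Row $s$ shifts one unit from $j-1$ to $X$, and row $r$
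shifts one unit from $X$ to $j$.
\item[c.] Row $s$ shifts one unit from $j-1$ to $j$.
\item[c$'$.] (Only for $j = K$.) Row $s$ shifts one unit from $X$ to
$K$, and row 3 shifts one unit from $Q$ to $X$.
\item[d.] Row 3 shifts one unit from $Q$ to $j$.
\end{description}
In each move $P$ gives up one unit of column $j$. In a, b and c, if
$j \ge 2$, row 3 also shifts one unit from $Q$ to $j-1$. For $j < K$,
the round ends in the starting state of round $j+1$.

Table~\ref{t:round} gives a position for each move. On the columns
beyond $j$ all three rows have negative reach, so that only $P$
touches them. On a column $j' \le j-2$ the reach of row 3 is positive,
and it exceeds those of rows 1 and 2 by at least $\delta - 2j' \ge 1$.
Only row 3 touches such a column. Finally, row 3 touches $X$ exactly
when $\delta \ge 2K - \frac32$.

\begin{table}[hbt]
\caption{Positions in round $j$. Triples refer to rows $r$, $s$, 3.
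The reach of $P$ is 0, and $\delta = y_3 - \max(y_1,y_2)$.}
\label{t:round}
\small
\[
\begin{array}{|c|c|c|c|c|c|}
\hline
 & \text{depths} & \text{reach on } j-1 & \text{reach on } j
 & \delta & \text{touch } X \\
\hline
\text{a} & 2j,\ 2j-1,\ 4j-3 & 1,1,1 & 0,-2,-3 & 2j-3 & r \\
\text{b} & 2j,\ 2j,\ 4j-2 & 1,2,2 & 0,-1,-2 & 2j-2 & r,s \\
\text{c} & 2j,\ 2j+1,\ 4j-1 & 1,3,3 & 0,0,-1 & 2j-2 & s \\
\text{c}' & 2j,\ 2j+1,\ 4j-\frac12 & 1,3,\frac72 & 0,0,-\frac12
 & 2j-\frac32 & s,3 \\
\text{d} & 2j,\ 2j+1,\ 4j & 1,3,4 & 0,0,0 & 2j-1
 & s\ (3 \text{ if } j=K) \\
\hline
\end{array}
\]
\end{table}

Thus each move is supported by its position. The touching pairs
connect the $K+6$ nodes with $K+5$ edges, so they form a tree. The
slope is $y_3$, which increases from each move to the next. By
Lemma~\ref{l:support} there are $4K+2$ pieces, and the optimal plans are
unique.

Row 1 is exhausted by the first two moves and row 2 by the next two,
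so the problem is ordered. The first move and the $K$ moves b are
sweeps. If $K$ is even, then $s_K = 1$ and c$'$ is also a sweep, which
makes $K+2$ in all.

\section{Lower bound}
\label{s:lower}

We now replace the entry $(1,X)$ by a whole problem with very small
costs. Each sweep then drives this inner problem along its cost curve,
forwards or backwards.

\begin{lemma}
\label{l:substitution}
For all $m, n \ge 1$ and all even $K \ge 2$,
\begin{align}
L(m+1,n+1) &\ge 2 L(m,n) + 2,  \label{R1} \\
L(m+2,n+K) &\ge (K+2) L(m,n) + 3K.  \label{R2}
\end{align}
If $m = 1$, then (\ref{R2}) holds for every $K \ge 1$.
\end{lemma}
Proof: let $G$ be one of the examples, with cost curve $\Phi$, $g$
pieces and $w$ sweeps. Let $H$ be an ordered $m \times n$ problem with
costs $d^H_{ij}$, whose curve $\psi$ has $L(m,n)$ pieces. We scale its
weights to total 1.

(i) Increase the weight of the last row of $H$ by 1. This does not
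change $\psi$ on $[0,1]$. Indeed, for a mass less than 1 some optimal
plan leaves that row unexhausted, so its constraint can be relaxed.
The case of mass 1 follows by continuity.

(ii) In $G$, replace row 1 by the rows of $H$, whose total weight is
now 2, and replace $X$ by the columns of $H$. The new rows and columns
inherit the costs of row 1 and of $X$. On the $m \times n$ block which
they form, add $\varepsilon d^H_{ij}$.

Merging the new rows and the new columns turns a plan of this problem
into a plan of $G$. Conversely, take a plan of $G$ with $f_{1X} = x$,
and any plan of $H$ of mass $x$ for the block. The new rows have
$2-x$ left and the new columns have $1-x$ left. The other entries of
row 1 and of $X$ in the completed plan have exactly these totals, so
they can be shared out. Thus every block of mass $x$ can occur.

(iii) For $\varepsilon = 0$ merging preserves cost, so a plan is
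optimal exactly when it merges into the optimal plan of $G$. Any other
plan can be improved by moving mass around a simple circuit of
negative cost. There are finitely many simple circuits. For
$\varepsilon > 0$ small enough, independently of $t$, these costs remain
negative. The optimal plans then still merge into that of $G$, and
by (ii) the new cost curve is
\[
\varphi(t) = \Phi(t) + \varepsilon \, \psi(x(t)).
\]
For small $\varepsilon$ all breakpoints of $\Phi$ persist. In addition,
each sweep contains $L(m,n) - 1$ breakpoints in its interior. There are
thus at least $g + w\,(L(m,n) - 1)$ pieces.

(iv) The new problem is ordered. For $t \le 1$ we use the ordered
plans of $H$. For $1 \le t \le 2$ we keep in the block the full optimal
plan of the original $H$, and the remaining mass comes from its last
row. For $t \ge 2$ the rows of $H$ are exhausted, and the others behave
as in $G$.

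Taking $(g,w) = (4,2)$ and $(4K+2,\, K+2)$, we obtain (\ref{R1}) and
(\ref{R2}).

(v) If $m = 1$ and $K$ is odd, add the costs $\varepsilon d^H_{1j}$ to
row 3 as well. The same argument applies with $f_{1X} + f_{3X}$ in
place of $x$. In move c$'$ this quantity goes from 0 to 1, since
$s_K = 2$. We have again $K+2$ sweeps.\fin

\begin{theorem}
\label{th:exact}
For every $n \ge 1$,
\begin{gather*}
Z(n,n) = 3 \times 2^{n-1} - 2, \qquad Z(n,n+1) = 2^{n+1} - 2, \\
Z(1,n) = n, \qquad Z(2,n) = 2n, \qquad
Z(3,n) = 2n + \lfloor (n+1)^2/4 \rfloor.
\end{gather*}
In each case there is a problem on which every run has exactly this
number of cycles, whether or not the rows are dropped one by one.
\end{theorem}
Proof: the first two values are upper bounds by (\ref{U1}), and the
next two by (\ref{U2}). For $m = 3$, the terms $p = 1$ and $p = 3$ of
(\ref{U}) contribute $n$ each, and the terms $p = 2$ contribute
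\[
\sum_{q=0}^{n-1} \min(q+1,\, n-q) = \lfloor (n+1)^2/4 \rfloor.
\]

It remains to show that $L$ reaches the same values. By (\ref{R1}),
$L + 2$ at least doubles when a row and a column are added. Starting
from $L(1,1) \ge 1$ and $L(1,2) \ge 2$, we obtain the first two values.
The cases of one row or one column were seen in
Section~\ref{s:curve}. For $n \ge 2$, (\ref{R1}) gives $L(2,n) \ge 2n$,
and (\ref{R2}) gives
\[
L(3,n) \ge (K+2)(n-K) + 3K = 2n + K(n+1-K)
\qquad (1 \le K < n).
\]
We take $K = \lfloor (n+1)/2 \rfloor$.\fin

\begin{theorem}
\label{th:order}
Let $m \le n$ and $k = \lceil m/2 \rceil$. Then
\[
\left( \frac{n}{k} \right)^k \le Z(m,n) + 2 \le 2 \binom{n+k}{k}.
\]
In particular $Z(m,n) = \Theta(n^{\lceil m/2 \rceil})$ for fixed $m$.
\end{theorem}
Proof: the upper bound follows from (\ref{U2}). If $n \le 2k$, then
$L(m,n) + 2 \ge L(m,m) + 2 \ge 2^m \ge (n/k)^k$.

If $n > 2k$, put $K = 2 \lceil n/(2k) \rceil - 2$. This number is even,
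with $K \ge 2$, $kK < n$ and $K + 2 \ge n/k$. Since $K \ge 2$, each
application of (\ref{R2}) multiplies $L+2$ by at least $K+2$. Starting
from $L(1,K) \ge K$, we find
\[
L(2k-1,\, kK) + 2 \ge (K+2)^k \ge (n/k)^k.
\]
If $m$ is even we apply (\ref{R1}) once. At most $n$ columns have been
used, and (\ref{LZ}) completes the proof.\fin

Together with (\ref{U3}), the last two theorems show that
$\log Z(m,n) \sim \frac12 \log \binom{m+n}{m}$ when $m \to \infty$ and
$n/m$ tends either to 1 or to infinity.

\section{The case of four rows}
\label{s:four}

For $m = 4$, Lemma~\ref{l:substitution} gives only about $n^2/2$ pieces.
The reason is that each column has a single task: either it drives a
sweep or it is swept. We gain a factor 2 by letting almost all columns
do both.

\begin{theorem}
\label{th:four}
$Z(4,n) = n^2 - \Theta(n^{3/2})$.
\end{theorem}
Proof: (i) {\em Upper bound.} Formula (\ref{U}) becomes
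\[
U(4,n) = 2n + 2 \sum_{v=1}^n \min \{ n+1-v,\ v(v+1)/2 \}.
\]
Taking the first entry everywhere gives $n^2 + 3n$. For each
$v \le \sqrt n$, the second entry is smaller by at least
$n/2 - O(\sqrt n)$. Hence $U(4,n) \le n^2 - n^{3/2} + O(n)$.

(ii) {\em Main columns.} Let $K \ge 2$, $N = K^2$, $M = 2N$. Write each
$v \in \{1, \dots, N\}$ as $v = lK + u$ with $0 \le l < K$ and
$1 \le u \le K$, and call $l$ the {\em class} of column $v$. Columns of
class 0 have weight 1. For $l \ge 1$, each column of class $l$ has
weight $S_l$, defined as the total weight of all lower classes. Put
$\theta_v = (-1)^v v/(4N)$ and $e_v = lK - u$. The costs are
\[
d_{1v} = \theta_v, \qquad d_{2v} = 0, \qquad d_{3v} = -e_v, \qquad
d_{4v} = d_{Pv} = -Mv.
\]
The $e_v$ are $N$ consecutive integers. They decrease within a class,
and they are larger in a higher class.

We shall use finitely many positions, so we can forbid a row or $P$
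to touch a column by giving it a very large cost there. In this way
only row 4 is allowed to touch $Q$, with $d_{4Q} = 0$.

(iii) {\em Positions.} For $1 \le l < K$, {\em stage} $l$ has one
position for each pair $(j,h)$ such that $j-1$ and $j$ are of class $l$
and $h$ is of a lower class. Put
$\rho_v = \max(\theta_h - \theta_v, 0)$, which lies in $[0,\frac12]$.
With a very large constant $C$, the position is
\begin{gather*}
y_1 = \theta_h, \qquad y_2 = 0, \qquad y_3 = \rho_{j-1} - e_{j-1}, \\
y_P = \rho_j - Mj, \qquad y_4 = y_3 - C(K-l).
\end{gather*}
On column $v$, the better of rows 1 and 2 has reach $\rho_v$. Row 3 has
reach $\rho_{j-1} + e_v - e_{j-1}$, the stop $P$ has reach
$\rho_j + M(v-j)$, and row 4 has negative reach. Therefore:
\begin{itemize}
\item Columns $v > j$ are touched by $P$ alone.
\item Columns $lK < v < j-1$ are touched by row 3 alone.
\item A column $v \le lK$ is touched by row 1 if
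$\theta_v \le \theta_h$, by row 2 if $\theta_v \ge \theta_h$, and by
nothing else. Only $h$ is touched by both.
\item Row 3 touches $j-1$, and $P$ touches $j$. Of these two columns,
row 1 touches the odd one and row 2 the even one, since both have
$|\theta_v| > |\theta_h|$.
\end{itemize}

Give every main column other than $h$, $j-1$, $j$ to the row or stop
which touches it. Split $h$ between rows 1 and 2 {\em in any
proportion}. These two rows now hold $S_l$ between them. Bring each of
them up to $S_l$ from the column $j-1$ or $j$ which it touches. The
rest of $j-1$ goes to row 3, and the rest of $j$ to $P$.

We also add one {\em link} column for the stage. Its weight $W$ is the
total weight of the main columns. Only rows 3 and 4 may touch it, with
costs $C(K-l)$ and 0, so that both touch it throughout stage $l$. From
it we bring row 3 up to $W$, and row 4 takes the rest.

(iv) {\em Mirror stages.} Row 4 and $P$ have the same costs on the main
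columns. Exchanging them everywhere in (iii), we obtain a {\em mirror
stage} $l$, with its own link. We list the stages $1, \dots, K-1$, and
then the mirror stages $K-1, \dots, 1$. They have the following
property:
\begin{quote}
$(*)$ For $i = 1, 2, 3$, both $y_4 - y_i$ and $y_i - y_P$ are larger at
every position of a stage than at every position of the preceding one.
\end{quote}
Indeed, in the first half of the list $y_4 - y_i = -C(K-l) + O(N)$.
Also $y_i - y_P = Mj + (y_i - \rho_j)$, where the bracket varies by at
most $N < M$ and $j$ increases from stage to stage. In the second half
the two quantities are exchanged and change sign, and the order is
reversed. Between the two halves, both increase by $C - O(N^2)$.

(v) {\em Weights of the rows.} By $(*)$, in any stage other than its
own, a link is touched by a single row or stop, which is the same
throughout that stage. We give it the whole link. The total held by
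each row $i \le 3$ is now constant within each stage. We make it the
same for all stages, as follows.

Suppose that this total increases by $\Delta$ from one stage to the
next. Add a column of weight $\Delta$ which only rows $i$ and 4 may
touch. By $(*)$ its two costs can be chosen so that $i$ alone touches
it up to the earlier stage, and 4 alone from the later stage onwards.
If the total decreases by $\Delta$, add instead a column of weight
$\Delta$ which passes in the same way from $P$ to $i$. In both cases the
jump is cancelled, and no other jump is affected.

Let $a_1, a_2, a_3$ be the constant totals so obtained. Let
$a_4 = T - a_1 - a_2 - a_3$, where $T$ is the weight of all columns. In
each allocation above, the unused weight of row 4 equals the amount
held by $P$, and we put it on $Q$. Every allocation is now a completed
plan of one and the same problem, supported by its position.

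(vi) {\em Counting.} When the proportion in which $h$ is split varies,
so does the amount held by $P$ (in a mirror stage, the amount of main
columns held by row 4), and hence the mass. By Lemma~\ref{l:support},
each position gives an interval of positive length on which $\varphi$
has slope $y_4 - y_P$.

These slopes are all different. For different stages this follows
from $(*)$. Within a stage the slope is, up to sign and a constant,
\[
Mj - e_{j-1} + \rho_{j-1} - \rho_j.
\]
Here $Mj - e_{j-1}$ increases in steps of $M+1$, while
$|\rho_{j-1} - \rho_j| \le \frac12$, so the slope determines $j$. For
given $j$ we have $\rho_{j-1} - \rho_j = \pm(\theta_h - \theta_v)$, where
$v$ is the odd one of $j-1$, $j$ and the sign is fixed. This
determines $h$.

The number of pieces is therefore at least
\[
2 \sum_{l=1}^{K-1} (K-1)\, lK = K^2 (K-1)^2.
\]
We have used at most $K^2 + (2K-2) + 3(2K-3) \le (K+4)^2$ columns. For
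$n \ge 36$ we take $K = \lfloor \sqrt n \rfloor - 4$ and add columns of
weight zero. This gives $Z(4,n) \ge (\sqrt n - 6)^4$.\fin

\section{Comparison with computed values}
\label{s:comparison}

Table~\ref{t:comparison} shows some values. H\'enon's bound
$Z'_{\rm sup}$ was obtained by a computer search over pairs of
signatures \cite[Appendix~A.2]{Hen}. The search uses the order of the
signatures, while (\ref{U}) uses only the fact that they are distinct.
Thus $Z \le Z'_{\rm sup} \le U$, and Theorems~\ref{th:exact} to
\ref{th:four} give the same formulas and estimates for $Z'_{\rm sup}$ as
for $Z$.

\begin{table}[hbt]
\caption{Upper and lower bounds on the maximal number of cycles.}
\label{t:comparison}
\[
\begin{array}{|rr|r|r|r|r|}
\hline
m & n & \text{bound (\ref{old})} & U & Z'_{\rm sup}
  & \text{Lemma~\ref{l:substitution}} \\
\hline
3 & 10 & 285 & 50 & 50 & 50 \\
4 & 6 & 209 & 40 & 40 & 40 \\
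4 & 10 & 1000 & 96 & 94 & 88 \\
5 & 10 & 3002 & 172 & 170 & 156 \\
9 & 10 & 92377 & 1022 & 1022 & 1022 \\
10 & 10 & 184755 & 1534 & 1534 & 1534 \\
\hline
\end{array}
\]
\end{table}

\section{Final comments}
\label{s:comments}

1. The signatures, their monotonicity and their encoding as words are
due to H\'enon \cite{Hen}. He also observed that the sizes of the two
trees are complementary, and based his computer search on this. The
new step in Theorem~\ref{th:upper} is to count each cycle in whichever
tree has fewer signatures. The lower bound for $Z(n,n)$ was announced
by him; we have proved it on a different example. Treating the stops
as a row and a column was suggested by the referee whose report is
reproduced in \cite{Hen}.

2. Exponential examples go back to Zadeh \cite{Zad}, whose network with
$2n+2$ nodes needs $2^n + 2^{n-2} - 2$ iterations. Inequality
(\ref{R1}) is a form of the known idea of filling a network and then
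emptying it. Disser and Skutella \cite{DS} give a simple version of this
idea, and their example for the primal network simplex method also
gains two extra steps at each doubling. Brunsch et al.\ \cite{BCMRR}
drive a capacitated network back and forth many times, and the example
of Section~\ref{s:three} adapts this device to three rows. The proof of
Lemma~\ref{l:substitution} is in the spirit of the deformed products of
Amenta and Ziegler \cite{AZ}.

3. The slopes of $\varphi$ are the distinct path lengths met by the
successive shortest path algorithm \cite[Lemma~9]{BCMRR}. All our lower
bounds count pieces of $\varphi$, and there are never more pieces than
cycles. The values and estimates in Theorems~\ref{th:exact} to
\ref{th:four} therefore hold also for the largest possible number of
these path lengths, that is, for the largest number of pieces of the
cost of partial transport between $m$ and $n$ points.

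4. We have not determined $Z(m,n)$ for all shapes. The leading constant
is open for fixed $m \ge 5$, and so is the exact exponential rate when
$n/m$ tends to a finite limit greater than 1. Our results concern the
guided evolution, in which the stop $Q$ is lowered slowly; they do not
bound the number of contacts when both stops are removed at once.

\end{document}
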